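# Universality in Expectation: Randomness and Depth in Cooperative Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative graph neural networks sample an action for every node at every layer, so their predictions are invariant only in expectation. We determine how much randomness and depth make such expectations universal. We consider graphs with at most $n$ nodes and features from a finite set, and networks whose width may depend on $n$. For every depth $L$, we show that $\Theta(1+(\log n)/L)$ random bits per node are necessary and sufficient for every graph function to be exactly the expected output of a message-passing network. In particular, a constant number of bits suffices at logarithmic depth, even though such bits cannot give all nodes unique identifiers. For cooperative networks with an action network of fixed depth, the optimal number of layers is $\Theta(\sqrt{\log n})$. We also construct, for any fixed depths, two non-isomorphic graphs on which all cooperative networks have equal output distributions. The positive results concern expectations, which can take exponentially many runs to estimate.

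## 1. Introduction

Message-passing neural networks (MPNNs) cannot separate graphs that colour refinement (1-WL) leaves equivalent (Xu et al., 2019; Morris et al., 2019). Randomness is a simple way past this bound. It can enter through the input features (Abboud et al., 2021; Sato et al., 2021) or through the communication itself. In the *cooperative graph neural networks* (Co-GNNs) of Finkelshtein et al. (2024), each node samples at each layer whether to listen and whether to broadcast.

**Motivation.** Finkelshtein et al. (2024, Proposition 5.1) show that a deep enough Co-GNN gives two non-isomorphic graphs different outputs with high probability. Their argument compares independent samples, so it applies equally to two copies of one graph. The invariant object is the output distribution, and their result leaves open what this distribution reveals.

The usual answer is to sample until every node has a unique identifier. This takes $\Theta(\log n)$ bits per node, and hence $\Theta(\log n)$ stochastic layers. With constantly many bits, that approach fails. Among sufficiently many disjoint triangles, two must receive the same bits. Replacing them by a hexagon changes no node representation at any depth, so no sample certifies the input graph.

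**Approach.** We prove that the output distributions of different graphs can nevertheless be *linearly independent*. We rank all graphs and find, for each graph, an outcome that can otherwise come only from graphs of smaller rank. We then show that a few further bits make this outcome visible after few layers. Both steps store long labels in sums of small numbers over sets of nodes.

**Contributions.** For graphs with at most $n$ nodes, a finite feature set, and unrestricted width, we prove the following.

- At depth $L$, universality in expectation takes $\Theta(1+(\log n)/L)$ random bits per node. At depth $n$, fourteen bits suffice (Section 5.1).
- Co-GNNs with an action network of fixed depth need $\Theta(\sqrt{\log n})$ layers for this. With $O(\log n)$ layers, only constantly many have to be stochastic (Section 5.1).
- On every graph, a constant number of well-chosen bits per node lets $O(\log n)$ rounds of colour refinement make every distinction that unlimited rounds make without them (Section 5.2).
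- Co-GNNs of fixed depths cannot even distinguish all graphs in distribution (Section 5.3).

All proofs are in the appendix.

## 2. Background

**Graphs.** Graphs are finite, simple and undirected, with node features from a fixed finite set. We write $\mathcal G_n$ for the set of isomorphism classes of graphs with at most $n$ nodes, and $N(v)$ for the neighbourhood of $v$. Logarithms are binary.

**Colour Refinement.** Starting from initial colours $c_0$, refinement computes
$$c_{r+1}(v)=\big(c_r(v),\{\!\!\{c_r(u):u\in N(v)\}\!\!\}\big).$$
We write $\operatorname{hist}_r(G,z)$ for the multiset of colours $c_r$ when $c_0(v)$ consists of the feature of $v$ and an extra colour $z_v$. On any finite set of inputs, the functions of $\operatorname{hist}_L$ are exactly the outputs of $L$-layer MPNNs. Sum aggregation, sum pooling and multilayer perceptrons suffice (Xu et al., 2019; Morris et al., 2019).

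A partition into monochromatic classes is *equitable* if the number of neighbours that a node of class $i$ has in class $j$ depends only on $i$ and $j$. These numbers, together with the sizes and colours of the classes, are its *parameters*. Two coloured graphs are *equivalent* if they have equitable partitions with the same parameters. We use three standard facts.

1. Each $c_r$ is constant on the classes of an equitable partition, and agrees on matching classes of equivalent graphs.
2. On at most $n$ nodes, the classes of $c_{n-1}$ form an equitable partition, called the *stable* partition.
3. If $c_r$ refines an equitable partition of $G$, then every graph with the same $\operatorname{hist}_{r+1}$ has an equitable partition with the same parameters.

**Cooperative Networks.** In each Co-GNN layer, an action network assigns to every node a distribution over the actions Standard, Listen, Broadcast and Isolate. The nodes sample independently. A node that chose Standard or Listen receives the states of its neighbours that chose Standard or Broadcast, and all other nodes receive nothing. An environment network then updates the states. The output is a function of the multiset of final states. The action network is an MPNN on the input graph, and we call its depth $k$ the *look-ahead*.

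## 3. Related Work

Universality through identifiers is well understood (Loukas, 2020; Abboud et al., 2021; Rosenbluth & Grohe, 2025; Gonon et al., 2026). Averaging over identifiers gives universality in expectation (Murphy et al., 2019). These constructions use at least logarithmically many bits per node. Kanatsoulis & Ribeiro (2024) obtain particular subgraph counts as expectations.

The closest work is that of Nerem et al. (2026), who study expected outputs under $q$ random colours. They prove that some pairs of graphs need $\exp(\Omega(n/q^{10}))$ runs to be distinguished, and that uniformly Lipschitz networks are not universal across all graph sizes. They also observe that colours along a pendant path can serve as an identifier. We show that one fixed palette works for all graphs, with an exponential number of runs that matches their bound up to the constant in the exponent.

Our proofs draw on several classical ideas. Complementing edges between colour classes and passing to components appears in Goldberg (1983), Kiefer et al. (2015) and Arvind et al. (2017). Triangularity is the method of Lovász (1967), and the covering obstruction goes back to Angluin (1980). Recording a deletion order by residual degrees resembles the burning algorithm of Dhar (1990). Our nested partitions are in the spirit of degree reduction (Zemlyachenko et al., 1985) and contraction sequences (Bonnet et al., 2022). Both lower bounds use the antisymmetrization behind the trace and Capelli identities for matrices (see Procesi, 1976).

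## 4. Cooperative Graph Neural Networks in Expectation

Give every node $b$ independent fair bits $z_v$, and let $\mu_G^{b,L}$ be the distribution of $\operatorname{hist}_L(G,z)$. A graph function $f$ is *$(b,L)$-representable* if there is a real-valued $F$ with
$$f(G)=\mathbb E\,F(\operatorname{hist}_L(G,z))$$
for all $G$ in its domain. On $\mathcal G_n$, this says that $f$ is the expected output of an $L$-layer MPNN with $b$ random bits per node.

We call $(b,L)$ *universal* for $\mathcal G_n$ if every $f:\mathcal G_n\to\mathbb R$ is representable. Equivalently, the distributions $\mu_G^{b,L}$ for $G\in\mathcal G_n$ are linearly independent. Let $b^*(n,L)$ be the least such $b$.

The actions of a Co-GNN are sampled adaptively, but they fit this framework.

**Proposition 4.1.**

1. *The expected output of an $L$-layer Co-GNN with look-ahead $k$ is $(2L,L+k)$-representable. So is the probability of any given output.*
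2. *Let $(b,L)$ be universal for $\mathcal G_n$, with $L\ge1$. Then every function on $\mathcal G_n$ is the expected output of a Co-GNN with $b+L$ layers whose action network reads only a node's own state. We may require either that only the first $b$ layers are stochastic, or that all action probabilities are positive, as with a softmax.*

## 5. Model Properties

### 5.1. Expressive Power

**Theorem 5.1.** *There is an absolute constant $C$ such that, for all $n\ge6$ and $L\ge1$,*
$$\max\Big\{1,\frac{\log\lfloor n/3\rfloor}{2L}\Big\}\;\le\; b^*(n,L)\;\le\; C\Big(1+\frac{\log n}{L}\Big).$$
*Moreover, $b^*(n,n)\le14$. The lower bound already holds for representing the connectivity of featureless graphs.*

A Co-GNN layer supplies both randomness and communication. Balancing the two gives the optimal depth.

**Corollary 5.2.** *For every fixed look-ahead, $\Theta(\sqrt{\log n})$ layers are necessary and sufficient for Co-GNNs to represent all functions on $\mathcal G_n$ exactly in expectation. They can also do so with $O(\log n)$ layers, of which $O(1)$ are stochastic.*

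The first ingredient of the upper bound replaces identification by a ranking.

**Proposition 5.3.** *There is an isomorphism invariant $\Phi$, with values in a linearly ordered set, such that every graph $G$ has a $14$-bit colouring $z_G$ with the following property. If $(H,z)$ is equivalent to $(G,z_G)$, then $H\cong G$ or $\Phi(H)<\Phi(G)$.*

Given two non-isomorphic graphs in $\mathcal G_n$, apply this to one of minimum rank. It has an outcome of probability at least $2^{-14n}$ that is impossible for the other. Hence $2^{O(n)}$ runs distinguish them. By the bound of Nerem et al. (2026), no fixed palette avoids exponentially many runs.

### 5.2. Long-range Information at Small Depth

Colour refinement can take $n-1$ rounds to stabilize (Kiefer & McKay, 2020). The second ingredient shortens this process on every graph.

**Proposition 5.4.** *Let $G$ be a coloured graph with at most $n$ nodes, where $n\ge2$, and let $L\ge1$. One can append $O(1+(\log n)/L)$ bits to each colour so that $O(L)$ rounds of refinement give a partition at least as fine as the stable partition of the original coloured graph. The constants are absolute.*

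If two nodes are separated only late, there is a long chain of pairs that are separated earlier and earlier. Random colours are unlikely to agree along a given chain, but high degrees create too many chains for a union bound. We decompose the adjacency matrix so that every branching of a chain is paid for by a collision between two long labels.

### 5.3. Limits of Fixed Depth

Distinguishing all graphs is a weaker goal than representing all functions. It is still out of reach at fixed depth.

**Theorem 5.5.** *For all $b,L\ge1$, there are non-isomorphic connected featureless graphs $G,H$ with $2^{2^{O(bL)}}$ nodes such that $\mu_G^{b,L}=\mu_H^{b,L}$. Consequently, for all $L$ and $k$, there is a non-isomorphic pair on which every $L$-layer Co-GNN with look-ahead $k$ has equal output distributions.*

## 6. Summary and Outlook

For universality in expectation, random bits and layers are interchangeable: their product must be of order $\log n$, down to a constant number of bits. This concerns representation only. Our networks can be very wide, and we make no claim about training them.

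Two questions remain. We do not know whether a single bit per node suffices. For merely distinguishing all graphs in $\mathcal G_n$, our results place the least possible value of $bL$ between $\Omega(\log\log n)$ and $O(\log n)$.

## A. Proofs of Technical Results

### A.1. Proof of Proposition 4.1

**Part 1.** Colour each node by its sequence of $L$ actions, which takes $2L$ bits. By induction, its state at layer $\ell$ is a function of $c_\ell$, and its action distribution is a function of $c_{\ell+k}$. The probability of an entire history is the product of the probabilities of its actions. So this probability and the output are both functions of $\operatorname{hist}_{L+k}$. Let $F$ be their product, multiplied by $4^{L|V|}$. The same argument applies to the indicator of any output.

**Part 2.** The states carry a constant coordinate and a layer counter. In the first $b$ layers, each node chooses Standard or Broadcast with equal probability and records whether it received a message. This gives $b$ independent fair bits to every non-isolated node. In the remaining layers all nodes choose Standard, and the network computes $\operatorname{hist}_L$ injectively.

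Isolated nodes are recognizable in the histogram. Resampling their bits is therefore a fixed linear map that sends the distribution of the pooled vector to $\mu_G^{b,L}$. Hence the distributions of the pooled vector are linearly independent. There are finitely many pooled vectors over all action histories, so a perceptron can interpolate any readout on them. Finally, linear independence survives a small perturbation of the action probabilities, which makes them all positive. ∎

### A.2. Two Storage Lemmas

The *distance* of a set $B$ from a partition of $V$ is $\sum_D\min(|D\cap B|,|D\setminus B|)$, summed over the parts $D$. This is the least Hamming distance from $B$ to a union of parts. A *register* is a function $V\to\{-6,\dots,6\}$.

**Lemma A.1.** *Let $B_1,\dots,B_m\subseteq V$, and let $w_i\ge0$ be integers such that $B_i$ has distance at least $w_i$ from the partition generated by $B_1,\dots,B_{i-1}$. For any integers $0\le\ell_i<(w_i+1)^k$, there are $2k+1$ registers whose sums over $B_i$ determine $\ell_i$ whenever $w_i\ge1$. The decoding rule depends only on $k$.*

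*Proof.* We first show that one register can give its sum over each $B_i$ any prescribed residue, modulo any prescribed $M_i\le2\sqrt{w_i}+1$.

Put $\phi(a)=\lceil6\sqrt a\rceil$. Process the sets in order, maintaining for each part $D$ an integer total $\sigma(D)$ with $|\sigma(D)|\le\phi(|D|)$. Start with $\sigma(V)=0$.

Suppose $B_i$ splits $D$ into nonempty pieces of sizes $a,a'$, and let $s=\min(a,a')$. We divide $\sigma(D)$ between the pieces, which preserves all earlier sums. The admissible totals for $D\cap B_i$ form an integer interval of length
$$\min\{2\phi(a),\,2\phi(a'),\,\phi(a)+\phi(a')-|\sigma(D)|\}\ \ge\ 6(2-\sqrt2)\sqrt s-1\ \ge\ 2\sqrt s .$$
Summing over $D$, the possible totals for $B_i$ form an integer interval of length at least $2\sqrt{w_i}$. This interval contains the required residue. At the end, every total can be spread over its part because $\phi(a)\le6a$.

For $w_i=0$, take $M_i=1$. Otherwise let $M_i$ be the power of two in $(\sqrt{w_i},2\sqrt{w_i}]$. One register receives the residue $M_i/2$, so the largest power of two dividing its sum reveals $M_i$. Since $M_i^2\ge w_i+1$, the other $2k$ registers can hold the digits of $\ell_i$ in base $M_i$. ∎

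**Lemma A.2.** *Consider a rooted tree of nonempty sets with root $V$, in which the children of each inner set partition it and one child is designated. There is $y:V\to\mathbb Z_3$ such that each designated child has a strictly larger total than its siblings, with totals read in $\{0,1,2\}$.*

*Proof.* Assign totals from the top. If a set has total $\sigma\neq0$, or has only one child, give its total to the designated child and $0$ to the others. Otherwise give $2$ to the designated child, $1$ to one sibling, and $0$ to the rest. A leaf can realize any total. ∎

### A.3. Proof of Proposition 5.3

**Lemma A.3.** *Let $M$ and $\tilde M$ have equitable partitions with the same parameters. Suppose each component of $M$ contains exactly one node of some class. Then components of $M$ that meet a common class have equal parameters. Moreover, either $\tilde M$ has fewer components than $M$, or their components can be matched with equal parameters.*

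*Proof.* Link two classes if an edge joins them, and consider the connected groups of classes. A component of either graph meets precisely the classes of one group. By double counting edges, it contains the same fraction of each of them.

If the smallest class in the group has size $m$, this fraction is at least $1/m$. In $M$ it equals $1/m$, by the hypothesis. So the group has exactly $m$ components in $M$ and at most $m$ in $\tilde M$, with equality only if all fractions are $1/m$. ∎

**Instances.** An *instance* $I$ is an induced subgraph on a set $K$, with an equitable colouring $\kappa$ that also records a bound $\beta(v)\in\mathbb N\cup\{\infty\}$ for each node.

Its *minority graph* $M_I$ is defined separately on each pair of colour classes, possibly equal. We take the edges if they make up at most half of the node pairs, and the non-edges otherwise. By equitability, the degree of $v$ in $M_I$ is
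$$w_I(v)=\sum_{\text{classes }D}\min\big(|D\cap N(v)|,\ |D\setminus(N(v)\cup\{v\})|\big).$$
Call $v$ *fresh* if $w_I(v)<\beta(v)$.

**Runs.** A *run* on $G$ is a tree of instances. It starts from $G$ with its stable colouring and $\beta=\infty$, and uses two kinds of step.

- *Split.* If $M_I$ is disconnected, the children are its components, with $\kappa$ restricted to them. These restrictions are equitable, since neighbour counts within a component are determined by counts in $M_I$ and the component's class sizes.
- *Deletion.* If $M_I$ is connected, choose a fresh node $r$ with $w_I(r)$ maximal among fresh nodes, and set $\lambda(r)=w_I(r)$. Unless $|K|=1$, there is one child, on $K\setminus\{r\}$. Its bound is $w_I$. Its colouring comes from $|K|$ rounds of refinement, starting from $\kappa$, $w_I$ and adjacency to $r$.

If $I'$, with node set $K'$, descends from $I$, then its classes refine those of $I$. Hence
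$$w_{I'}(v)\le|N_{M_I}(v)\cap K'|\le w_I(v).\tag{1}$$

A fresh node always exists. This is clear before the first deletion. Afterwards, let $I$ be the nearest deletion above $I'$. The connected graph $M_I$ has an edge leaving $K'$, and its endpoint in $K'$ is fresh by (1). Thus every partial run can be completed.

At a deletion $I$, any other fresh node $v$ is deleted later, and is fresh at that time too. By (1),
$$\lambda(v)<w_I(v)\le\lambda(r).\tag{2}$$

The *score* of a run is the sequence counting its instances at each depth. We order scores lexicographically, and this order is compatible with addition. Let $\Phi(G)$ be the least score of a run on $G$, and fix a run that attains it.

**Encoding the Run.** By induction along the run, a node outside an instance is adjacent to all or none of each of its classes.

List the neighbourhoods $N(r)$ in order of the depth at which $r$ is deleted. If $r$ is deleted from $I$, all earlier nodes lie outside $I$. So each class of $I$ lies within one part generated by the earlier neighbourhoods. It follows that $N(r)$ has distance at least $w_I(r)=\lambda(r)$ from that partition.

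Lemma A.1 with $k=1$ now stores all positive labels in three registers, and one further bit marks $\lambda=0$. One round of refinement recovers $\lambda$.

Lemma A.2 gives $y:V\to\mathbb Z_3$ such that every split has a unique child of largest total. For this application, regard a deleted node as an additional leaf. The colouring $z_G$ consists of all these data, and uses $13^3\cdot2\cdot3<2^{14}$ colours.

**Lemma A.4.** *Let $I$ be an instance of the fixed run, coloured by $(\kappa,\lambda,y)$.*

*(a) Every equitable partition of $I$ has a singleton class.*

*(b) Let $\tilde I$ occur in a partial run on any graph, and suppose that some values $\tilde\lambda,\tilde y$ make it equivalent to $I$. Then either $\tilde I\cong I$ as instances, or $\tilde I$ has a run with smaller score than the fixed run below $I$.*

*Proof.* We use induction on $|K|$. In (b), fix equitable partitions with the same parameters. The same pairs of $\kappa$-classes are complemented in both instances. So these partitions are also equitable, with equal parameters, for $M_I$ and $M_{\tilde I}$.

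*Deletion.* Freshness depends only on $\kappa$. By (2), no other node shares the colour of $r$, which proves (a).

By Lemma A.3, $M_{\tilde I}$ is connected. The node matching $r$ is fresh and has maximal degree among fresh nodes, so we may delete it. Removing the two singleton classes leaves equitable partitions with equal parameters. Adjacency to the deleted node is constant on each class and agrees on matching classes. By Fact 1, the two children are therefore equivalent. Induction gives a smaller score or an isomorphism of the children, and the latter extends to the deleted nodes. The case $|K|=1$ is immediate.

*Split.* An equitable partition restricts to an equitable partition of each child, which has a singleton by induction. So Lemma A.3 applies to $M_I$. Children that meet a common class have equal $y$-totals. Hence the child of largest total shares no class with a sibling, and its singleton proves (a).

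If $M_{\tilde I}$ has fewer components than $M_I$, then $\tilde I$ has fewer children in any run, and hence a smaller score. Otherwise, Lemma A.3 matches the components with equal parameters. Undoing the complementation shows that matched children are equivalent.

By induction, each child of $\tilde I$ has a run with score at most that of its partner, and strictly smaller unless the two are isomorphic. If all pairs are isomorphic, then $\tilde I\cong I$, because adjacency between different children depends only on $\kappa$. ∎

Now suppose $(H,z)$ is equivalent to $(G,z_G)$. Decode $\tilde\lambda$ and $\tilde y$ on $H$ by the same rules. By Fact 1, the two starting instances are equivalent with these colours. Lemma A.4(b) gives $H\cong G$ or $\Phi(H)<\Phi(G)$, which proves Proposition 5.3. ∎

### A.4. Proof of Proposition 5.4

Let $A$ be the adjacency matrix and $J$ the all-ones matrix. We call the appended bits *advice*.

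Once some advice is fixed, a function on $V$ is *$r$-known* if it is constant on the classes of $c_r$. A matrix is *$r$-known* if it is a linear combination of products of $J$, diagonal matrices with $r$-known entries, and at most $r$ factors $A$. Linear combinations and transposes of $r$-known objects are $r$-known. A product of two of them, including a matrix-vector product, is $2r$-known.

We use successively finer partitions $\{V\}=\mathcal A_0,\dots,\mathcal A_h$. Their parts, called *atoms*, form a tree whose levels are the partitions. Every inner atom has one *designated* child of largest size.

For an atom $\alpha$ with parent $p$, put $\alpha^\circ=\alpha$ if $|\alpha|\le|p|/2$, and $\alpha^\circ=p\setminus\alpha$ otherwise. The *kind* of $\alpha$ consists of its level and whether it is designated. A *pointer* is a matrix whose nonzero rows either all equal $1_V$, or all have the form $1_{\alpha^\circ}$ for atoms of one kind.

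**Lemma A.5.** *There is an absolute integer $C_0\ge2$ with the following property. Let $g\ge2$ be an integer, and let $h\ge1$ be least with $g^{h-1}\ge\log n$. There are partitions as above, and advice of $O(g)$ bits per node, such that $A$ is a linear combination of $C_0^h$-known pointers.*

*Proof.* Put $d_j=2^{g^{h-1-j}}$ for $j<h$, and $d_h=1$.

**Partitions.** We construct symmetric $0/1$ matrices $F_j$, with loops allowed, starting from $F_0=A$. Each $F_j$ arises from $A$ by complementing blocks $\alpha\times\alpha'$ of $\mathcal A_j$, and has fewer than $3d_j$ ones per row. Phase $j$ proceeds as follows, with $F=F_j$ and $d=d_{j+1}$.

1. Start from $\mathcal A_j$. While some $N(r)$ has distance at least $d$ from the current partition, call $r$ a *root* of this phase and split all parts by $N(r)$. Using $N_F(r)$ would give the same distances and splits. Call the result $\mathcal A'$.
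2. Let $a(u)$ be the union of the parts of $\mathcal A'$ in which more than half of the nodes are $F$-neighbours of $u$. Then $|N_F(u)\triangle a(u)|<d$. Refine $\mathcal A'$ by the value of $a(u)$ to obtain $\mathcal A_{j+1}$.
3. Let $B$ be the indicator matrix of the blocks of $\mathcal A_{j+1}$ on which $F$ has density above $1/2$. Complement $F$ on these blocks to obtain $F_{j+1}$.

On an atom $\alpha\in\mathcal A_{j+1}$, the common row of $B$ minimizes the average distance to the rows of $F$ among all unions of atoms. It is therefore at distance less than $d$ from one of these rows. Any two of them are at distance less than $2d$, so the rows of $F_{j+1}$ have fewer than $3d$ ones. When $d=1$, all these distances vanish. Thus $F_h=0$.

**Names.** Let $S_j$ relate two nodes if they are equal, are $F_j$-adjacent, or share an atom of $\mathcal A_{j+1}$ of size less than $6d_j$. Let $R_h$ be equality, and define $R_j=S_j^4R_{j+1}S_j^4$ by composition. These relations are reflexive and symmetric. Each node is $R_j$-related to at most
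$$\prod_{i=j}^{h-1}(10d_i)^8\le d_j^{80}$$
nodes.

Greedily name the roots of phase $j$ so that distinct $R_j$-related roots have different names. Include $h-j$ in the name. A name then has $O(\log d_j)=O(g\log(d_{j+1}+1))$ bits.

No node is a root twice. Apply Lemma A.1 to the root neighbourhoods in order, with $w_i=d_{j+1}$ in phase $j$. After each phase, also list the atoms of $\mathcal A_{j+1}$, with $w_i=0$. Then $O(g)$ registers and a bit marking the roots make all names $1$-known.

**Colours.** A colouring *separates* a partition along a relation if it is constant on parts, and related nodes of equal colour lie in the same part. We construct $\psi_j$ separating $\mathcal A_j$ along $R_j$, starting from a constant $\psi_0$. In phase $j$, write $R^{(i)}=S_j^iR_{j+1}S_j^i$.

Let $\psi'(v)$ consist of $\psi_j(v)$ and the names of the phase-$j$ roots in $N_F(v)$. This separates $\mathcal A'$ along $R^{(3)}$. Indeed, equally named roots adjacent to $R^{(3)}$-related nodes are $R_j$-related, and therefore coincide.

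Let $\psi_{j+1}(u)$ consist of $\psi'(u)$ and the set of $\psi'$-colours occurring in $a(u)$. This separates $\mathcal A_{j+1}$ along $R^{(2)}\supseteq R_{j+1}$. Indeed, if $u,u'$ are $R^{(2)}$-related, then equally coloured parts within $a(u)$ and $a(u')$ contain $R^{(3)}$-related nodes, and therefore coincide.

Since $S_j^4\subseteq R^{(2)}$, we obtain two consequences.

- (i) The $F$-neighbours of a node meet at most one part of $\mathcal A'$ of each $\psi'$-colour.
- (ii) The $F$-neighbours of an atom of $\mathcal A_{j+1}$ of size less than $6d_j$ meet at most one atom of $\mathcal A_{j+1}$ of each $\psi_{j+1}$-colour.

**Matrices.** Let $E_j$ and $E'$ be the $0/1$ matrices of the equivalence relations of $\mathcal A_j$ and $\mathcal A'$. Let $D_\gamma$ be the diagonal indicator of a colour or name $\gamma$.

Suppose $\psi_j,F_j,E_j$ are $r$-known, as they are for $j=0$ with $r=1$. We show that their successors are $O(r)$-known.

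1. The vectors $FD_\nu\mathbf 1$, for names $\nu$, reveal $\psi'$. If a colour $\gamma$ of $\psi'$ lists no name, its block of $E'$ is $D_\gamma E_jD_\gamma$. If it lists $\nu$, its block is $D_\gamma FD_\nu FD_\gamma$.
2. By (i), a nonzero row $u$ of $FE'D_\gamma$ equals $m1_\alpha$ for one part $\alpha$, where $m=(FD_\gamma\mathbf1)_u$. Its row sum reveals $|\alpha|$. Rescaling rows gives a matrix $U_\gamma$ whose row $u$ is $1_\alpha$ if $2m>|\alpha|$, and zero otherwise. These matrices reveal $\psi_{j+1}$.
3. If a colour $\delta$ of $\psi_{j+1}$ lists no colour from $a(u)$, its block of $E_{j+1}$ is $D_\delta E'D_\delta$. If it lists $\gamma$, its block is $D_\delta U_\gamma U_\gamma^{\top}D_\delta$ with each nonzero row $u$ divided by $(U_\gamma\mathbf1)_u$. Here we use that two nodes adjacent to more than half of one part have a common neighbour.
4. A nonzero row $u$ of $B$ belongs to an atom $\alpha$ with $|\alpha|=(E_{j+1}\mathbf1)_u<6d_j$. For atoms of this size, (ii) shows that a nonzero row $u$ of $E_{j+1}FE_{j+1}D_\delta$ is $e1_{\alpha'}$ for one atom $\alpha'$, where $e=(E_{j+1}FD_\delta\mathbf1)_u$. Its row sum reveals $|\alpha'|$. Rescaling according to whether $2e>|\alpha||\alpha'|$ gives $BD_\delta$. Each nonzero row of this matrix is the indicator of one atom.

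Let $\Sigma_\delta$ be diagonal, with entry $-1$ on the nonzero rows of $BD_\delta$ and $1$ elsewhere. By (ii),
$$F_jD_\delta=BD_\delta+\Sigma_\delta F_{j+1}D_\delta.\tag{3}$$
So $F_{j+1}$ is also $O(r)$-known. All objects constructed so far are therefore $2^{O(h)}$-known. For the rest of this proof, we simply call such objects *known*.

**Pointers.** Sum (3) over $\delta$ and iterate until $F_h=0$. Each colouring $\psi_j$ is constant on all atoms of level at least $j$. Hence $A$ is a linear combination of known matrices $\Pi$ whose nonzero rows are indicators of atoms of a single level.

Add the advice $y$ from Lemma A.2 for the tree of atoms. The vector $E_jy$ gives the totals of the atoms. Applying $E_{j-1}$ to the indicator of each residue shows which totals occur among their siblings. Thus the size and kind of each atom are known, and we can split the rows of $\Pi$ accordingly.

Rescaling $\Pi E_i$ replaces each row by the indicator of its ancestor at level $i$. Whenever $\alpha^\circ\ne\alpha$, substitute $1_\alpha=1_p-1_{\alpha^\circ}$ and continue with the parent $p$. This expresses $\Pi$ as a linear combination of known pointers. ∎

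**Choosing the Advice.** We now prove Proposition 5.4. Apply Lemma A.5 with $g=\max\{C_0^2,\lceil(\log n)/L\rceil\}$. We have $h\le2+\log_g\log n$.

- If $L\ge\sqrt{\log n}$, then $C_0^h\le C_0^2\sqrt{\log n}\le C_0^2L$.
- Otherwise $g\ge\sqrt{\log n}$, and $h\le4$.

In both cases $C_0^h=O(L)$. Let $\psi$ be the colouring after this many rounds.

Next, give each atom with $\alpha^\circ\neq\emptyset$ an independent uniform label from a set of size $|\alpha^\circ|^2$. Two applications of Lemma A.1 with $k=2$ store these labels in sums over the sets $\alpha^\circ$.

- For non-designated atoms, list them level by level. Each has distance $|\alpha|$ from the current partition, because its designated sibling is at least as large.
- For designated atoms, go through the parents level by level. For each parent, list $\alpha^\circ$ for its designated child $\alpha$, which has distance $|\alpha^\circ|$. Then list the other children, with $w_i=0$.

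Finally, independently give every node a uniform integer $Z_v\in\{0,\dots,2^b-1\}$, where $b=\lceil2(\log n)/L\rceil$. The total advice has $O(1+(\log n)/L)$ bits per node.

Let $Q_r$ be the colouring after $r$ further rounds, starting from $\psi$, the new registers and $Z$. Fix nodes $u,v$ in different classes of the original stable partition. By a union bound, it suffices to prove
$$\Pr[Q_L(u)=Q_L(v)]\le n^{-2}.\tag{4}$$

**Separation Times.** For a row vector $f$, let $\tau(f)$ be the first round of the original refinement, without advice, at which $f$ has nonzero sum on some class. Put $\tau(f)=\infty$ if there is no such round. Write $e_x$ for the unit vector of $x$. The definition gives three properties.

- A linear combination has time at least the minimum time of its terms.
- Vectors with distinct finite times are linearly independent.
- If $1\le\tau(e_x-e_y)<\infty$, then $\tau((e_x-e_y)A)<\tau(e_x-e_y)$.

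**A Search Tree.** The *closure* of a space of row vectors is the span of their restrictions to the classes of $\psi$. A state consists of a closed space $W$ and a pair $(x,y)$ with $e_x-e_y\in W$. Start with $(u,v)$ and the closure of $e_u-e_v$. At each state, apply the first rule that fits.

1. If some vector in $W$ has nonzero sum, discard the branch.
2. If $\dim W\ge L$, stop at a *leaf*.
3. If $WA\not\subseteq W$, replace $W$ by the closure of $W+WA$.
4. Otherwise, branch as described next.

In the last case, $W$ is invariant under $A$, $J$ and all restrictions to classes of $\psi$. It is therefore invariant under the pointers of Lemma A.5. Also $\psi(x)=\psi(y)$, so $\tau(e_x-e_y)\ge1$.

Since $A$ is a combination of pointers, we can fix a pointer $\Pi$ for which $f=(e_x-e_y)\Pi\in W$ satisfies $\tau(f)<\tau(e_x-e_y)$. The vector $f$ is nonzero and has sum zero. Hence
$$f=1_{\alpha_1^\circ}-1_{\alpha_2^\circ}$$
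for distinct atoms of the same kind, with $|\alpha_1^\circ|=|\alpha_2^\circ|=s$.

Create one child for each $(x',y')\in\alpha_1^\circ\times\alpha_2^\circ$ with $\tau(e_{x'}-e_{y'})\le\tau(f)$. This child has pair $(x',y')$, and its space is the closure of $W+\mathbb R(e_{x'}-e_{y'})$.

Rule 3 increases the dimension and rule 4 decreases the time of the pair, so the tree is finite. It does not depend on the random labels or on $Z$. Each branching has at most $s^2$ children, so
$$\sum_{\text{leaves}}\ \prod_{\text{branchings above the leaf}}s^{-2}\le1.\tag{5}$$

**The Probability Bound.** Suppose $Q_L(u)=Q_L(v)$. We follow a branch on which, after $i$ uses of rule 3, every vector of $W$ has sum zero on every class of $Q_{L-i}$. Note that $i<L$ throughout.

Taking closures and applying rule 3 preserve this invariant, and the invariant excludes rule 1. At a branching, it gives a $Q_{L-i}$-preserving bijection from $\alpha_1^\circ$ to $\alpha_2^\circ$. The differences $e_{x'}-e_{y'}$ of matched pairs sum to $f$, so one of them has time at most $\tau(f)$. We follow that child.

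We thus reach a leaf whose space $W$ is orthogonal to $Z$ and to all the new registers. Fix any leaf and consider the probability of this event.

Orthogonality to $Z$ determines at least $L$ coordinates of $Z$ from the others. It therefore has probability at most $2^{-bL}\le n^{-2}$.

Orthogonality to the registers forces $\alpha_1$ and $\alpha_2$ to have equal labels at every branching above the leaf. The corresponding vectors $f$ have strictly decreasing times, so they are linearly independent. Hence the pairs $\{\alpha_1,\alpha_2\}$ form a forest, and all the equalities hold with probability $\prod s^{-2}$.

The labels are independent of $Z$. Summing over the leaves with (5) proves (4), and with it Proposition 5.4. ∎

### A.5. Proofs of Theorem 5.1 and Corollary 5.2

**Upper Bounds.** Suppose first that $L$ exceeds a sufficiently large constant. For each $G\in\mathcal G_n$, apply Proposition 5.4 to $(G,z_G)$, with its parameter a small constant fraction of $L$. This gives a colouring with $O(1+(\log n)/L)$ bits under which $c_{L-1}$ refines the stable partition of $(G,z_G)$. Let $\omega_G$ be its $L$-round histogram.

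If $H$ can produce $\omega_G$, then some $(H,z)$ is equivalent to $(G,z_G)$, by Fact 3. Proposition 5.3 gives $H\cong G$ or $\Phi(H)<\Phi(G)$.

Now consider a nontrivial relation $\sum_Ha_H\mu_H^{b,L}=0$. Choose $G$ of least rank with $a_G\ne0$. Evaluating at $\omega_G$ leaves only the nonzero term $a_G\mu_G^{b,L}(\omega_G)$, a contradiction.

For $L=n$, Fact 2 makes the additional advice unnecessary, so fourteen bits suffice. For bounded $L$, use $\lceil\log n\rceil$ bits. An injective colouring then has positive probability, and its one-round histogram determines the graph.

**Lower Bound.** Introduce a variable $\xi_\gamma$ for each $L$-round colour $\gamma$. The distribution $\mu_G^{b,L}$ is the coefficient vector of
$$P(G)=\mathbb E\prod_v\xi_{c_L(v)}.$$
This polynomial is multiplicative over components.

On a cycle, $c_L(v)$ is determined by the window of $2L+1$ random colours around $v$ in the unrolled cycle. Index a matrix $T$ by the $2^{2bL}$ words of $2L$ colours. For each window with central refined colour $\gamma$, put the entry $2^{-b}\xi_\gamma$ from its prefix to its suffix. All other entries are zero. A cycle of length $\ell$ then has polynomial $\operatorname{tr}T^\ell$.

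Let $t=\lfloor n/3\rfloor$. For a permutation $\pi$ of $\{1,\dots,t\}$, let $G_\pi$ contain a cycle of length $3\ell$ for each $\ell$-cycle of $\pi$. Expanding the traces gives
$$\sum_\pi\operatorname{sgn}(\pi)P(G_\pi)=\sum_{i_1,\dots,i_t}\det\big[(T^3)_{i_ai_{a'}}\big]_{a,a'=1}^t .$$
If $t>2^{2bL}$, every determinant has two equal rows. Every representable function $f$ then satisfies $\sum_\pi\operatorname{sgn}(\pi)f(G_\pi)=0$. For connectivity, this sum is $\pm(t-1)!$. Hence $2bL\ge\log t$, which also forces $b\ge1$. This proves Theorem 5.1. ∎

**Cooperative Networks.** By Proposition 4.1(1), representing connectivity with $L$ layers and look-ahead $k$ requires
$$4L(L+k)\ge\log\lfloor n/3\rfloor .$$
For the two upper bounds, apply Theorem 5.1 at depths $\lceil\sqrt{\log n}\rceil$ and $\lceil\log n\rceil$, and then Proposition 4.1(2). This proves Corollary 5.2. ∎

### A.6. Proof of Theorem 5.5

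**Construction.** Let $t=2^{2bL}+1$, and take terminals $1,\dots,t$. For each even permutation $\pi$, add a new path $g_0,g_1,\dots,g_t$ and join $g_i$ to terminal $\pi(i)$ for $i\ge1$. Call the result the *core*.

For any permutation $\sigma$, obtain $G_\sigma$ by attaching a pendant path with $2L+\sigma(i)$ nodes to terminal $i$. This graph is connected and has $2^{O(t\log t)}$ nodes.

Every even permutation of the terminals extends to an automorphism of the core. So the isomorphism type of $G_\sigma$ depends only on the parity of $\sigma$.

Conversely, the graph determines this parity. The terminals are the nodes of degree above three. After deleting them, the pendant paths are the components that had just one edge to a terminal, and their lengths give the values $\sigma(i)$. Reading any other component from its end $g_0$, which has no terminal neighbour, yields a permutation $\sigma\pi$ with $\pi$ even. We therefore have two non-isomorphic graphs, $G_{\rm even}$ and $G_{\rm odd}$.

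**Equal Distributions.** Let $y_i$ be the word of random colours on the first $2L$ nodes of the pendant path at terminal $i$.

The $L$-round colours of the core and of the first $L$ nodes of all pendant paths depend only on the bits in the core and on $y_1,\dots,y_t$. They do not depend on $\sigma$. The $L$-round colours of the remaining nodes of a pendant path depend only on that path's length and bits.

Conditioning on the words $y_i$, we obtain polynomials $B(y_1,\dots,y_t)$ and $p_j(y)$, independent of $\sigma$, with
$$P(G_\sigma)=\mathbb E_y\Big[B(y_1,\dots,y_t)\prod_{i=1}^tp_{\sigma(i)}(y_i)\Big].$$
Consequently,
$$\frac{t!}{2}\big(P(G_{\rm even})-P(G_{\rm odd})\big)=\mathbb E_y\Big[B(y_1,\dots,y_t)\,\det\big[p_j(y_i)\big]_{i,j=1}^t\Big].$$
There are only $t-1$ possible words. Two rows of every determinant coincide, so the two distributions are equal.

For Co-GNNs, apply this construction with parameters $(2L,L+k)$ and use Proposition 4.1(1). ∎
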